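# The quantum peak at a fixed number of shots is a satisfiability transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shot noise in the training data of a quantum linear regression model produces a peak in its test variance. When the number $N$ of shots per state grows with the size of the problem, this peak is known to lie where the number of training states equals the number of measurement outcomes. We prove that at fixed $N\ge3$ there is no peak at that point. The variance of the unregularized fit instead diverges at exactly one smaller ratio of states to outcomes, the satisfiability threshold $c_N$ of random $N$-XORSAT. For Haar-random training states, this threshold is the same in every Hilbert-space dimension and for every measurement with balanced effect traces. We determine the singular part of the variance and show that it is of order $1/|c-c_N|$. The proof controls the pseudoinverse of a random matrix with a bounded number of nonzero entries per column. At every aspect ratio other than $c_N$, its normalized Frobenius norm converges, and the smallest nonzero singular value of the matrix is $n^{-o(1)}$.

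## I. Introduction

A quantum linear regression model measures each input state with a fixed apparatus and fits a linear function of the observed frequencies. Quantum extreme learning machines are the main example. Adding qubits to the apparatus multiplies the number $n_{\rm out}$ of outcomes, whereas every shot requires a new copy of the state. Large devices therefore lead naturally to records in which $N\ll n_{\rm out}$.

*The quantum peak —* Lo Monaco et al. [1], building on [2], showed that least squares on such noisy features has a variance peak at $n_{\rm tr}=n_{\rm out}$, where $n_{\rm tr}$ is the number of training states. This is the location familiar from classical double descent [3]. Their analysis takes $N$ of order $d^2$, with $d$ the Hilbert-space dimension, and replaces the counts by Gaussian variables. For fixed $N$ they proved that a positive fraction of the outcomes is never observed, and that the variance is bounded when $N=1$. They interpreted the rank deficiency as limiting the variance. Whether a peak survives at fixed $N$, and where it lies, remained undetermined.

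*A satisfiability transition —* With $N$ shots, each training state supplies one linear equation in $N$ of the unknown weights. Over the field with two elements, such a system is a random XORSAT formula, which ceases to be solvable at a ratio $c_N<1$ of equations to unknowns [4,5]. We show that the quantum peak lies at this ratio, for example at $n_{\rm tr}/n_{\rm out}\approx0.918$ for three shots. At every other ratio, including $n_{\rm tr}=n_{\rm out}$, the variance stays bounded.

*Relation to earlier work —* The rank of sparse random matrices is known over every field [6], and their limiting spectra are described by recursions on trees [7,8]. The closest spectral result is that of Coste and Salez [9], who characterized when the limiting spectrum of a single-type unimodular Galton–Watson tree has a finite inverse second moment. Our sum rules are two-type versions of identities used in [8,9]. In regression, Huang et al. [10] showed that zeros in a variance profile can create additional peaks of the vanishing-ridge risk.

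A limiting spectrum does not determine the error of the ridgeless estimator, because a single tiny singular value can dominate it. The lower bounds on singular values in [11] require growing degrees, and at bounded degree one cannot expect a spectral gap [12]. To our knowledge, neither the convergence of the ridgeless error for the bounded-degree designs considered here nor the order of its divergence was known.

*Analytical approach —* Below $c_N$, we show that each new equation is far from the span of the others. Above $c_N$, most weights are determined by a combination of equations with bounded coefficient norm. This follows from the integrality of the counts, an idea that goes back to Lück [13]. The remaining weights do not percolate and can be solved for one small cluster at a time.

Section II fixes the model, and Sec. III presents the results informally. The Supplemental Material contains the exact statements and all proofs.

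## II. Regression on sparse records

*Protocol —* We use the protocol of [1], writing $n=n_{\rm out}$ and $m=n_{\rm tr}$. Independent Haar-random pure states $\rho_1,\dots,\rho_m$ on $\mathbb C^d$ are each measured $N$ times with a POVM $(\mu_a)_{a\le n}$. The counts form an $n\times m$ integer matrix $A$. The learner assigns to the outcomes the minimum-norm least-squares weights that map the frequencies $A/N$ to the exact labels $\operatorname{Tr}(\mathcal O\rho_i)$.

*Prediction error —* With $M$ test shots, the mean squared error is $\mathcal E_N+V_N/M$. Here $\mathcal E_N$ is the error with exact test probabilities and $V_N$ is the single-shot test variance. Both are averaged over Haar test states and over targets $\mathcal O$ uniform on the unit sphere of traceless Hermitian operators. They are not averaged over the training data. We put $\alpha=N/[d(d+1)]$.

*Balanced measurements —* Our only assumption on the apparatus is
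$$\max_a\,\lvert n\operatorname{Tr}(\mu_a)/d-1\rvert\to0. \tag{1}$$
It holds for all POVMs with equal effect traces, and for Haar rank-one POVMs when $\log n=o(d)$ [1]. The dimension may be fixed or may grow at any rate, and informational completeness is not needed. We denote by $\phi$ the relative mean squared error of the best linear estimate of a Haar state from its $N$ outcomes.

## III. Quantum peak at the satisfiability threshold

*The threshold —* Let $z_N$ be the positive root of the first equation below, and define $c_N$ by the second:
$$z+\frac{z^2}{e^z-1-z}=N,\qquad c_N=\frac{z_N}{N(1-e^{-z_N})^{N-1}}. \tag{2}$$
This is the $N$-XORSAT threshold [4,5]. Numerically, $c_3\approx0.918$, $c_4\approx0.977$ and $c_5\approx0.992$. For large $N$ one has $1-c_N\sim e^{-N}$, which recovers the location found in [1].

*The profile —* As $m/n\to c$, the spectrum of $AA^T$ converges to a law $\nu$ that depends only on $N$ and $c$. Put
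$$f_N(c)=\int_{(0,\infty)}\frac{d\nu(x)}x. \tag{3}$$

**Theorem 1 (Fixed-shot peak, informal).** *Fix $N\ge3$. For $c\ne c_N$, the number $f_N(c)$ is finite and*
$$\frac{V_N}{N\alpha}=\phi\,f_N(c)+b+o_{\mathbb P}(1),\qquad 0\le b\le\frac{1-\phi}N .$$
*At $c=c_N$, the ratio $V_N/(N\alpha)$ diverges in probability.*

The measurement enters the singular term only through $\phi$. If $d\to\infty$, then $\phi\to1$ and $V_N/(N\alpha)\to f_N(c)$. The limiting ideal-test error is bounded uniformly in $c\ne c_N$, so the singularity belongs to the test variance.

**Theorem 2 (Shape of the peak, informal).** *The profile $f_N$ is continuous away from $c_N$, and $f_N(c)\asymp1/|c-c_N|$ on both sides of $c_N$.*

*Why the peak moves —* An outcome seen only once in the entire record has a weight that can absorb the equation containing it. Removing that equation may leave further outcomes that are seen only once. This process stops at the 2-core of the record [14], and $c_N$ is the ratio at which the core is square. Discarding only the unobserved outcomes gives the wrong answer, namely $c\approx0.940$ for $N=3$.

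**Theorem 3 (Conditioning, informal).** *For $c\ne c_N$, one has $n^{-1}\|A^+\|_F^2\to f_N(c)$, and the smallest nonzero singular value of $A$ is $n^{-o(1)}$.*

## IV. Conclusions and perspectives

A small shot budget displaces the quantum peak without removing it. With three shots, a model with equally many states and outcomes is stable, while a model with about 8% fewer states is singular.

*Scope —* We have not treated $N=2$, unbalanced effect traces, or general training ensembles. Theorem A1 does apply to any sparse design with nearly uniform marginals and a joint density bounded above and below.

*Open questions —* Theorem 2 gives the order of the divergence but not its constant. The height of the peak at finite $n$ also remains open.

# Supplemental Material

Appendix A states the results, and Appendix B describes the limiting spectrum. Appendices C and D control the pseudoinverse below and above the threshold. Appendix E derives the regression limits, and Appendix F the order of the divergence.

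## A. Conventions and precise statements

*Sparse ensembles —* Fix $N\ge3$ and $\kappa\ge1$. For each $n$, let $(a_1,\dots,a_N,y)$ be random, with $a_t\in[n]$ and with $y$ in a finite-dimensional Euclidean space that may depend on $n$. We assume that its law is invariant under permutations of the $a_t$ and that $\|y\|\le\kappa$. We also assume that the law $Q$ of $(a_1,\dots,a_N)$ and its one-coordinate marginal $\pi$ satisfy
$$\kappa^{-1}\le n^NQ\le\kappa,\qquad \max_a|n\pi_a-1|\to0. \tag{A1}$$

Take $m$ independent copies $(a_{i1},\dots,a_{iN},y_i)$, with $m/n\to c\in(0,\infty)$, and put $\lambda=Nc$. The matrix $A$ has columns $X_i=\sum_te_{a_{it}}$. We call $a\in[n]$ a *variable*, $i\in[m]$ an *equation*, and $(i,t)$ a *slot*. The slots are the edges of a bipartite multigraph. The labels are *centered* if $\mathbb E[y\mid a_1]=0$.

Matrices act componentwise on vector-valued labels. We write $P$ for the orthogonal projection onto $\ker A^T$, and
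$$w=(A^T)^+y,\qquad w_\eta=(AA^T+\eta)^{-1}Ay,\qquad S_\eta=\eta(AA^T+\eta)^{-1}.$$
Then $w-w_\eta=S_\eta w$. We also put $\tau_j=\sum x^{-j}$, summed over the positive eigenvalues of $AA^T$.

Constants $C,\gamma>0$ depend only on $N,\kappa,c$ and on parameters already fixed. Our estimates hold along every sequence of ensembles, so they are uniform over families in which the two limits assumed above are uniform.

**Theorem A1 (Sparse least squares).** *Let the labels be centered, and put $\sigma^2=\mathbb E\|y_1\|^2$. If $c\ne c_N$, then $f_N(c)<\infty$ and*
$$\|w\|^2/n=\sigma^2f_N(c)+o_{\mathbb P}(1),\qquad \|A^+\|_F^2/n\xrightarrow{\mathbb P}f_N(c).$$
*Moreover, $\mathbb P(\|A^+\|_{\rm op}\le n^\varepsilon)\to1$ for every $\varepsilon>0$. If $c=c_N$ and $\sigma$ is bounded below, both normalized norms diverge in probability.*

**Theorem A2 (Order of the divergence).** *The function $f_N$ is continuous on $(0,\infty)\setminus\{c_N\}$, and $f_N(c_N)=\infty$. For $c\ne c_N$ close to $c_N$,*
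$$\frac{\gamma_N}{|c-c_N|}\le f_N(c)\le \frac{C_N}{|c-c_N|},$$
*with positive constants depending only on $N$.*

**Theorem A3 (Physical readout).** *In the model of Sec. II, fix $N\ge3$, let $d=d(n)\ge2$ be arbitrary, assume (1), and let $m/n\to c\in(0,\infty)$. Then $0\le1-\phi\le N^2/(N+d)^2$. If $c\ne c_N$, there is a random $b\in[0,(1-\phi)/N]$ such that*
$$\frac{V_N}{N\alpha}=\phi f_N(c)+b+o_{\mathbb P}(1),\qquad d(d+1)\mathcal E_N\le\bigl(1+\sqrt{N(1-\phi)}\bigr)^2+o_{\mathbb P}(1).$$
*If $c=c_N$, then $V_N/(N\alpha)\to\infty$ in probability.*

## B. Limiting spectrum and threshold

### 1. The local limit

Let $\mathbb T$ be the random tree in which each variable has Poisson$(\lambda)$ child equations and each equation has $N-1$ child variables. Explore the graph to a fixed depth from a fixed number of distinct variables. By (A1), a vertex is visited twice with probability $o(1)$, and the offspring numbers are asymptotically Poisson$(\lambda)$. The neighborhoods can therefore be coupled to independent copies of $\mathbb T$, uniformly in the starting variables.

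The coupling includes the marks. The child equations of a variable with index $a$ are independent draws of $(a_1,\dots,a_N,y)$ conditioned on $a_1=a$. The offspring numbers do not depend on these marks.

We use the following standard facts [7,8]; see also [9, Secs. 1.2 and 2.2]. The adjacency operator of a local limit of finite graphs is almost surely essentially self-adjoint, and rooted spectral measures are continuous under local convergence. Hence the spectral measures of $AA^T$ at distinct variables converge jointly in law to independent copies of the root spectral measure $\nu_o$ of $\mathbb T$. The empirical spectrum converges in probability to $\nu=\mathbb E\nu_o$. The quantity $s_\eta=\int\eta(x+\eta)^{-1}d\nu_o$ satisfies
$$\frac1{s_\eta}=1+\sum_i\frac1{\eta+\Sigma_i},\qquad \Sigma_i=\sum_{t=1}^{N-1}s_\eta^{(it)}. \tag{B1}$$
Here $i$ runs over the child equations of the root, and $s^{(it)}_\eta$ is the same quantity for the subtree at the $t$-th child of $i$. We put $s=\lim_{\eta\downarrow0}s_\eta=\nu_o(\{0\})$.

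**Lemma B1 (Integrality).** *The positive eigenvalues $x_j$ of $AA^T$ satisfy $1\le\prod_j x_j\le e^{N^2m}$. For $0<\eta<1$,*
$$\operatorname{Tr}(S_\eta-P)=\sum_j\frac\eta{x_j+\eta}\le\omega(\eta)m,\qquad\omega(\eta)=\sqrt\eta+\frac{2N^2}{\log(1/\eta)}.$$

*Proof.* The argument is that of [13]. The product is a positive integer, because it is a coefficient of the characteristic polynomial up to sign. Also $\prod_j(1+x_j)\le e^{\|A\|_F^2}\le e^{N^2m}$. Hence $\sum_j\log(1+1/x_j)\le N^2m$, which bounds the number of $x_j\le\sqrt\eta$. Each remaining term is at most $\sqrt\eta$. ∎

**Lemma B2 (Diagonal of the kernel projection).** *Let $h:[0,1]\to[0,1]$ be Lipschitz, let $k$ be fixed, and let $\mathcal R$ be a probability measure on $[n]^k$ with $n^k\mathcal R$ bounded. For each $\varepsilon>0$, with probability at least $1-e^{-\gamma n}$,*
$$\Bigl|\sum_b\mathcal R(b)\prod_th(P_{b_tb_t})-(\mathbb Eh(s))^k\Bigr|\le\varepsilon.$$

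*Proof.* Replacing $P$ by $S_\eta\succeq P$ changes the sum by at most $C\omega(\eta)$. Local convergence, followed by $\eta\downarrow0$, identifies the limit of its mean. Replacing one column changes $P$ by at most 2 in trace norm, and thus changes the sum by $O(1/n)$. McDiarmid's inequality applies. ∎

**Lemma B3 (Centered labels).** *Let the labels be centered, and put $\tilde\nu=\nu+(c-1)\delta_0$.*

1. *For continuous $h$ of polynomial growth, $n^{-1}\langle y,h(A^TA)y\rangle=\sigma^2\int h\,d\tilde\nu+o_{\mathbb P}(1)$. Polynomials are dense in $L^2((1+x)\,d\tilde\nu)$.*
2. *For a polynomial $h$, the entries of $h(A^TA)y$ and of $\tilde w=Ah(A^TA)y$ have bounded fourth moments. Moreover, $\mathbb E\langle\tilde w_a,T\tilde w_b\rangle\to0$ uniformly over $a\ne b$ and deterministic $T$ with $\|T\|_{\rm op}\le1$.*

*Proof.* For polynomial $h$, these entries depend on neighborhoods of fixed depth. They are bounded by walk counts, which have bounded moments of every order.

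Given the shape of the marked tree, each label has conditional mean zero given everything above its equation. Hence $\tilde w_a$ has mean zero on the tree, and asymptotic independence of two neighborhoods gives item 2.

Rooting the tree at an equation $i$ shows in the same way that only $j=i$ contributes to the limiting mean of $\sum_jh(A^TA)_{ij}\langle y_i,y_j\rangle$. The average over $i$ has vanishing variance, again by asymptotic independence. This proves item 1 for polynomials.

Finally, $AA^T\preceq N\operatorname{diag}(\deg a)$, so $\tilde\nu$ has exponential moments. It is therefore determined by its moments, which extends item 1 to continuous $h$, and polynomials are dense as claimed. ∎

### 2. Sum rule and threshold

Define
$$\chi(x)=1-e^{-\lambda x^{N-1}},\qquad\Psi(x)=e^{-\lambda x^{N-1}}-c+c\bigl[x^N+N(1-x)x^{N-1}\bigr].$$
We use the Mecke formula in the following form. The mean of a sum over the child equations of the root is $\lambda$ times the mean of the term for one added, independent equation.

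**Lemma B4 (Sum rule).** *Let $u\in\{0,1\}$, and let $\zeta\in[0,\infty]$ satisfy $1/\zeta\overset{\rm law}=u+\sum_i1/\Sigma_i$. Here the sum has Poisson$(\lambda)$ terms, and each $\Sigma_i$ is a sum of $N-1$ independent copies of $\zeta$. Put $x_0=\mathbb P(\zeta=0)$ and $x_1=\mathbb P(\zeta<\infty)$. Then $\chi(x_0)=x_0$, and:*

- *if $u=1$, then $\mathbb E\zeta=\Psi(x_0)$;*
- *if $u=0$, then $\chi(x_1)=x_1$ and $\Psi(x_0)=\Psi(x_1)$.*

*Proof.* The fixed-point equations follow from Poisson thinning. On $\{0<\zeta<\infty\}$ we have $1=u\zeta+\sum_i\zeta/\Sigma_i$. Add an equation with sum $\Sigma$ to a root of value $\zeta'$. Its term is $\zeta'/(\zeta'+\Sigma)$, provided $\zeta'>0$ and $0<\Sigma<\infty$.

The case $\zeta'=\infty$ contributes $\lambda(1-x_1)(x_1^{N-1}-x_0^{N-1})$. By symmetry, the other case contributes $c$ times the probability that $N$ copies are all finite and at least two are positive. This equals $c[x_1^N-x_0^N-N(x_1-x_0)x_0^{N-1}]$. Therefore
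$$u\,\mathbb E[\zeta;\zeta<\infty]=\tilde\Psi(x_0)-\tilde\Psi(x_1),$$
where $\tilde\Psi$ is $\Psi$ with its exponential replaced by $1-x$. The two functions agree at fixed points of $\chi$, and $\tilde\Psi(1)=0$. ∎

The rank formula [6, Theorem 1.1 and Example 1.5] concerns a random zero-one matrix with $N$ ones per equation and Poisson$(\lambda)$ ones per variable. It states that, over any field, the rank is $(1-\max_{[0,1]}\Psi+o_{\mathbb P}(1))n$. That ensemble has local limit $\mathbb T$ and obeys Lemma B1. Consequently, in our ensemble as well,
$$\mathbb Es=\nu(\{0\})=\max\Psi,\qquad \operatorname{rank}A/n\xrightarrow{\mathbb P}1-\max\Psi. \tag{B2}$$
Let $q=q(c)$ be the largest fixed point of $\chi$, and put $\delta(c)=\Psi(q)-\Psi(0)$.

**Lemma B5 (Threshold).**

1. *If $c<c_N$, then $\mathbb P(s=0)=0$. If $c>c_N$, then $\mathbb P(s=0)=q$. Also, $\mathbb Es=1-c+\max(\delta,0)$.*
2. *One has $\delta(c_N)=0$, and $\delta'=q^N>0$ in a neighborhood of $[c_N,\infty)$. At $c_N$ the fixed points are $0<q_-<q$, and $\Psi(q_-)<\Psi(0)$.*
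3. *For $c\ge c_N$, one has $\lambda(N-1)(1-q)<3/4$.*

*Proof.* The positive fixed points are $1-e^{-z}$, where $\lambda=z/(1-e^{-z})^{N-1}$. This function of $z$ first decreases and then increases, so there are at most two, $q_-\le q$. Since $\Psi'=\lambda(N-1)x^{N-2}(\chi(x)-x)$, the function $\Psi$ increases on $[q_-,q]$ and decreases elsewhere. Substitution gives
$$\delta=z(1-e^{-z})/N-(1-e^{-z}-ze^{-z}).$$

The left side of the first equation in (2) is the mean of a Poisson$(z)$ variable conditioned to be at least 2. It is increasing in $z$, and $\delta$ has the sign of $z-z_N$. Because $z^2<e^z-1-z$ for $z\ge2$, we have $z_N>N-1$, and $z_N$ lies on the increasing branch. Thus the maximizer of $\Psi$ is $0$ below $c_N$ and $q$ above it. Item 1 follows from Lemma B4 and (B2).

For item 2, differentiate $\delta$ in $c$ and use $\Psi'(q)=0$.

The quantity in item 3 equals $(N-1)ze^{-z}/(1-e^{-z})^{N-1}$, which decreases for $z\ge1$. At $z=k=N-1$ it is at most $k^2e^{-k}/(1-ke^{-k})\le4/(e^2-2)<3/4$. ∎

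Appendices C and D prove the following statement.

**Proposition B6 (Removal of the ridge).** *Let $c\ne c_N$ and let the labels be centered. Then $\|w\|^2=O_{\mathbb P}(n)$. For every $\varepsilon>0$,*
$$\lim_{\eta\downarrow0}\limsup_n\mathbb P(\|w-w_\eta\|^2>\varepsilon n)=0,\qquad \mathbb P(\|A^+\|_{\rm op}>n^\varepsilon)\to0.$$

## C. The pseudoinverse below the threshold

Assume $c<c_N$. Fix $p\ge20$, and in this appendix put
$$M=n^{1/p},\qquad R_a=\min(1/P_{aa},M),\qquad Z=\frac1n\sum_aR_a^{p-2}.$$
Deleting equations increases $P$ and therefore decreases every $R_a$. We repeatedly use $\sum_{b'}P_{bb'}^2\le1$.

**Lemma C1.** $\mathbb EZ\le C$.

*Proof. Removing one variable —* Fix $a$. Condition on the set of the $D$ equations containing $a$, and on the matrix $A'$ of the other equations. Primes refer to $A'$. Write the $D$ columns as $e_a+Y_j$.

By (A1) and Markov's inequality, the following holds outside an event of conditional probability $CD^4M^2/n$. No $Y_j$ involves $a$, and the sum of $|P'_{bb'}|$ over ordered pairs of distinct slots of the $Y_j$ is at most $1/(2M)$.

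Let $\Sigma_j$ be the sum of $P'_{bb}$ over the slots of $Y_j$, and put $\Gamma_{jl}=Y_j^TP'Y_l$. If all $\Sigma_j\ge1/M$, then $\Gamma\succeq\frac12\operatorname{diag}(\Sigma_j)$. The vector $e_a-\sum_j(\Gamma^{-1}\mathbf 1)_jP'Y_j$ lies in $\ker A^T$ and has $a$-th entry 1. Its squared norm is $1+\mathbf 1^T\Gamma^{-1}\mathbf 1$. Hence
$$R_a\le1+2\sum_j\min(R'_{b_j},R'_{b_j'}),$$
where $b_j,b_j'$ occupy two slots of $Y_j$. If some $\Sigma_j<1/M$, the right side exceeds $M$, so the inequality holds in that case too.

*Contraction —* Let $\beta$ be the fraction of variables with $R_b>L$, where $L\ge1$. Use $\min(x,x')^{p-2}\le L^{p-2}+x^{p-2}\mathbf 1_{x'>L}$, together with (A1) and $\beta'Z'\le\beta Z$. The exceptional event contributes at most $CD^4M^p/n=CD^4$. Thus
$$\mathbb ER_a^{p-2}\le C\,\mathbb E[(1+D)^p(L^p+\beta Z)],$$
with $C$ independent of $L$.

The average of $(1+D)^p$ over $a$ has bounded mean and, by the Efron–Stein inequality, variance $O(1/n)$. By Lemmas B2 and B5, for each $\varepsilon$ there is an $L$ with $\mathbb P(\beta>\varepsilon)\le e^{-\gamma n}$. Since $Z\le n$, averaging over $a$ gives $\mathbb EZ\le CL^p+C\varepsilon\,\mathbb EZ$. Choose $C\varepsilon\le1/2$. ∎

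*Proof of Proposition B6 for $c<c_N$. Distances between columns —* A superscript $(i)$ denotes deletion of equation $i$. Put $\Delta_i=\|P^{(i)}X_i\|^2$, and let $\mathcal G$ be the event that $Z\le Z_0$ and that all $\Delta_i\ge1/(4M)$. Deleting equations preserves $\mathcal G$.

Condition on $A^{(i)}$, and assume $Z^{(i)}\le Z_0$. Call a slot of equation $i$ *weak* if its variable has $R_b^{(i)}=M$. Call two slots *linked* if $|P^{(i)}_{bb'}|>1/(2NM)$. Given the other slots, a slot is weak, or linked to a specified one, with probability $O(M^2/n)$.

If a slot holding $b$ is neither weak nor linked, then $\langle P^{(i)}e_b,X_i\rangle\ge P^{(i)}_{bb}/2$. By Cauchy–Schwarz, $\Delta_i\ge P_{bb}^{(i)}/4>1/(4M)$.

If every slot is weak or linked, then $N\ge3$ forces two weak slots, or a weak slot and a linked pair, or two distinct linked pairs. Each has probability $O(M^4/n^2)$. Summing over $i$ and using Lemma C1 gives $\mathbb P(\mathcal G^c)\le C/Z_0+o(1)$.

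The same reasoning, applied to a slot other than $t$, gives
$$\mathbb E\bigl[\min(\Delta_i^{-1},4M)^2\mid A^{(i)},a_{it}\bigr]\le C(Z_0+M^4/n). \tag{C1}$$

*The weights —* On $\mathcal G$, the columns are linearly independent and $w=Au$, where $u_i=(y_i-X_i^Tw^{(i)})/\Delta_i$. Let $x_j=\mathbb E[\mathbf 1_{\mathcal G}\|w\|^2]/n$ for the system of the first $j\le m$ equations. By (C1), this system has $\mathbb E[\mathbf 1_{\mathcal G}\|u\|^2]\le Cn(1+x_{j-1})$.

Since $\|w\|^2=\langle u,y\rangle$, we obtain $x_j\le C\sqrt{1+x_{j-1}}$, with $x_0=0$. Hence all $x_j$ are bounded, and both $\|w\|^2$ and $\|u\|^2$ are $O_{\mathbb P}(n)$. The claim about $w_\eta$ follows from $\|S_\eta Au\|^2\le\eta\|u\|^2$.

*The smallest singular value —* Put $g_l=X_i^T[(A^{(i)}A^{(i)T})^+]^lX_i$. For small $z$, the Schur complement formula reads
$$[(A^TA-z)^{-1}]_{ii}=\Bigl(\Delta_i-z-\sum_{l\ge1}g_lz^l\Bigr)^{-1}.$$
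Compare the coefficients of $z^{j-1}$ and apply Hölder's inequality to the moments $g_l$. On $\mathcal G$, this gives $[(A^TA)^{-j}]_{ii}\le C_jM^j(1+g_{j-1})$ for $j\ge2$. Also $\tau_1\le4Mm$.

The conditional mean of $g_{j-1}$ is at most $C\tau^{(i)}_{j-1}/n$. Induction on $j$, uniformly in the number of equations up to $m$, yields $\mathbb E[\mathbf 1_{\mathcal G}\tau_j]\le C_jnM^{j^2}$. Since $\|A^+\|_{\rm op}^{2j}\le\tau_j$, it suffices to take $j$ large and then $p\ge j^2$. ∎

## D. The pseudoinverse above the threshold

Assume $c>c_N$. Both $A$ and $A^T$ now have kernels of dimension proportional to $n$. Define
$$\operatorname{cost}(x)=\inf\{\|u\|:Au=x\},\qquad F_L=\{b:\operatorname{cost}(e_b)\le L\}.$$

A *reduced ensemble* is obtained by deleting at most $n^{2/3}$ equations and conditioning the others to avoid a given set of at most $\log^5n$ variables. On the remaining variables, all reduced ensembles satisfy (A1) uniformly, with $2\kappa$ in place of $\kappa$. We choose all constants below to serve for all of them.

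### 1. Most variables have bounded cost

**Lemma D1.** *For every $\varepsilon>0$ and $\kappa'$, there are $L\ge1$ and $\gamma>0$ with the following property. For each probability measure $\mathcal R$ on $[n]^{N-1}$ with $n^{N-1}\mathcal R\le\kappa'$,*
$$\mathbb P\bigl(\mathcal R(F_L^{N-1})<q^{N-1}-\varepsilon\bigr)\le e^{-\gamma n}.$$

*Proof.* Fix a small $\varepsilon_1>0$. Every assertion below holds outside an event of probability $e^{-\gamma n}$. Let $A_j$ consist of the first $j$ columns, and let $X$ be a fresh column.

*Columns in the range —* Put $k=\lfloor\theta n\rfloor$. By (B2) and Lemma B5, the limiting normalized rank has derivative $1-q^N$ in $c$. For small $\theta$, McDiarmid's inequality therefore gives
$$\operatorname{rank}A_{m-k}-\operatorname{rank}A_{m-2k}\le(1-q^N+\varepsilon_1)k.$$
The probability $Q(X\notin\operatorname{ran}A_j)$ of increasing the rank is nonincreasing in $j$. Azuma's inequality thus yields $Q(X\in\operatorname{ran}A_{m-k})\ge q^N-2\varepsilon_1$.

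*Their cost —* Append to $A_{m-k}$, one at a time, those of the last $k$ columns that lie in its range. Each multiplies the product of the positive eigenvalues by $1+\operatorname{cost}^2$, with the cost computed in the current matrix. By Lemma B1, at most $N^2m/\log(1+L^2)$ of them have cost above $L$. For large $L$, this is less than $\varepsilon_1k/2$.

Costs only decrease as columns are added. Azuma's inequality therefore shows that, for the full matrix,
$$Q(\operatorname{cost}(X)\le L)\ge q^N-3\varepsilon_1.$$

*From columns to variables —* Choose $t_0>0$ with $\mathbb P(s\le2t_0)\le q+\varepsilon_1$, and let $B=\{b:P_{bb}\le t_0\}$. Lemma B2 gives
$$Q(B^N)\le q^N+C\varepsilon_1,\qquad\mathcal R(B^{N-1})\ge q^{N-1}-\varepsilon_1,\qquad|B|\ge qn/2.$$

If $PX=0$ and a slot of $X$ lies outside $B$, then two of its slots have $|P_{bb'}|>t_0/N$. Such columns have mass $O(1/n)$. It follows that the tuples in $B^N$ of cost above $L$ have $Q$-mass at most $C\varepsilon_1$. By (A1), they form a fraction at most $C\varepsilon_1$ of $B^N$.

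Draw $b,b_1,\dots,b_N$ independently and uniformly from $B$. The identity
$$Ne_b=\sum_{j=1}^N\Bigl(e_b+\sum_{t\ne j}e_{b_t}\Bigr)-(N-1)\sum_te_{b_t}$$
involves $N+1$ tuples, each uniform on $B^N$. Hence $|B\setminus F_{2L}|\le C\varepsilon_1n$, and $\mathcal R(F_{2L}^{N-1})\ge q^{N-1}-C\varepsilon_1$. The constant $C$ does not depend on $\varepsilon_1$. ∎

### 2. The other variables do not percolate

Let $U$ be the set of variables with cost above $NL$ or degree above $D$. Delete all other variables from the graph. The components that contain a variable are called *clusters*, and $|K|$ denotes the number of variables in a cluster $K$.

Fix $p\ge5$. A *pattern* is a tree on distinct variables and equations, whose edges are labeled by distinct slots. It has $p$ marked nodes, with repetitions allowed, and these include all its leaves. Its variable set $V$ has size $k$, with $1\le k\le\log^3n$.

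A pattern *occurs* if each labeled slot holds the prescribed variable. It is *open* if it occurs and $V\subset U$. An *extra slot* is a slot of one of its equations that is not an edge of the pattern but holds a variable of $V$.

Given a pattern, let $J$ be the set of all equations meeting $V$. The other equations form the *cavity system* on $[n]\setminus V$, denoted by a prime.

**Lemma D2.** *One can choose $L$, $D$ and $\vartheta<1$ so that the following hold.*

1. *For $r\in\{0,2\}$, the expected number of open patterns with $k$ variables and at least $r$ extra slots is at most $Cn^{1-r}\vartheta^k$.*
2. *Let $g\in[0,n^5]^n$ be a function of $V$ and the cavity system, whose entries on $V$ do not exceed its average $\bar g$. If $\mathbb E[\bar g\mid J]\le x$ whenever $|J|\le\sqrt n$, then*
$$\mathbb E\sum_{\rm open\ patterns}|J|\sum_{j\in J}\sum_t(1+g_{a_{jt}})\le Cn(1+x).$$

*Proof. Counting patterns —* There are at most $Ck^C$ shapes with $k$ variables, and each has at most $k+p$ equations. Root the shape at a variable. For an equation with parent $v$ and $l$ children, sum the probability over its index, its slots and its children. The result is at most $mN\pi_v(N-1)^l$. Therefore
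$$\sum_{\text{patterns with }k\text{ variables}}\mathbb P(\text{occurs})\le Cnk^C\bigl(\lambda(N-1)+o(1)\bigr)^k. \tag{D1}$$
In particular, events of conditional probability $O(e^{-\sqrt n})$ are negligible. One such event is $|J|>\sqrt n$.

*The probability of being open —* Condition on occurrence. Reveal, for every slot, whether it holds a variable of $V$, and which one. This determines $J$ and the degrees in $V$. The equations remain independent, and the cavity system is a reduced ensemble.

Let $j_v$ count the equations outside the pattern that have exactly one slot in $V$, with that slot holding $v$. Their other $N-1$ slots have a law of bounded density. Put $\beta=1-q^{N-1}+\varepsilon$. By Lemma D1, outside a negligible event for $A'$, these slots all lie in $F_L(A')$ with conditional probability at least $1-\beta$. When they do, $\operatorname{cost}(e_v)\le1+(N-1)L\le NL$.

Given the revealed data and $A'$, the pattern is thus open with probability at most
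$$\Lambda=\prod_{v\in V}\bigl(\beta^{j_v}+2^{\deg v-D}\bigr).$$

By (A1), each unrevealed slot takes any given value with probability at most $C/n$. Dropping the constraint on one equation loses at most a factor $1/\beta$. Hence the conditional mean of $\mathbf 1_{\rm open}\,g_{a_{jt}}$ is at most $C\Lambda\bar g$. Since $|J|^2\le Ck^2e^{|J|/k}$, it remains to bound the mean of $e^{|J|/k}\Lambda$.

*Averaging —* Expand $\Lambda$ according to the set $H\subset V$ on which the second summand is chosen. An equation outside the pattern contributes one of the following factors:

- $1$, if it misses $V$;
- $\beta e^{1/k}$, if it has a single slot in $V$ and that slot is not in $H$;
- $2e^{1/k}$, if it has a single slot in $V$ and that slot is in $H$;
- at most $2^Ne$ otherwise, a case of probability $O(k^2/n^2)$.

The product of the means of these independent factors is at most
$$\exp\bigl\{-\lambda(1-\beta)(k-|H|)+\lambda|H|+o(k)+O(1)\bigr\}.$$

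The edges of the pattern contribute at most $2^{p|H|}$, because its degrees are at most $p$. By (A1), the number $E$ of extra slots satisfies $\mathbb E[2^E;E\ge r]\le C(k^2/n)^r$. Summing over $H$ gives
$$\mathbb E[e^{|J|/k}\Lambda;E\ge r]\le C(k^2/n)^re^{o(k)}\bigl((1-q)e^{\lambda\varepsilon}+2^{p-D}e^\lambda\bigr)^k.$$

Multiply by (D1). By item 3 of Lemma B5, the result decays exponentially in $k$ if $\varepsilon$ is small and $D$ is large. Both claims follow. ∎

From now on, put $F=F_{NL}$, so that $U^c\subset F$. Let $\mathcal G$ be the event that:

- no path in a cluster has more than $\log^2n$ variables;
- every cluster has at most one cycle;
- $|F|\ge qn/2$.

A longer path contains an open pattern with $\lceil\log^2n\rceil$ variables. In the absence of such paths, a cluster with two independent cycles contains an open pattern with two extra slots. To see this, mark the endpoints of two edges outside a spanning tree. Lemmas D1 and D2 therefore give
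$$\mathbb P(\mathcal G^c)\le C/n,\qquad\mathbb E\Bigl[\mathbf 1_{\mathcal G}\sum_K|K|^p\Bigr]\le Cn. \tag{D2}$$
The second bound holds because, on $\mathcal G$, any $p$ variables in a cluster are the marks of an open pattern.

### 3. Control of the weights

*Solving on a cluster —* Work on $\mathcal G$, and let $A_K$ consist of the rows of $A$ in $K$. A minor of $A_K$ is a signed count of perfect matchings in a multigraph with at most one cycle. It is therefore an integer of absolute value at most 2. Cramer's rule, applied to a maximal nonsingular submatrix, gives $\|A_K^+\|_{\rm op}\le2|K|$.

Vectors in $\ker A_K^T$ extend by zero to $\ker A^T$. Hence every $v\perp\ker A^T$ satisfies
$$\|v_K\|^2\le C|K|^2\sum_{i\in K}\Bigl(\|(A^Tv)_i\|^2+\sum_{t:\,a_{it}\notin U}\|v_{a_{it}}\|^2\Bigr), \tag{D3}$$
where $i$ runs over the equations of the cluster. Likewise, $w_K$ is the minimum-norm least-squares solution given the other weights. Thus
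$$\|w_K\|^2\le C|K|^2\sum_{i\in K}W_i,\qquad W_i=1+\sum_{t:\,a_{it}\notin U}\|w_{a_{it}}\|^2. \tag{D4}$$
For $b\in F$ we have $\|w_b\|\le NL\|A^Tw\|\le C\sqrt n$. This gives the crude bounds $W_i\le Cn$ and $\|w\|^2\le Cn^4$.

*Testing with a fresh equation —* Write $X\subset F$ if all slots of a fresh column lie in $F$. Under the uniform law on $F^N$, the cross terms in $\|X^Tv\|^2$ have nonnegative mean. By (A1), on $\mathcal G$ every $v$ therefore satisfies
$$\|v_F\|^2\le Cn\,\mathbb E_X\bigl[\|X^Tv\|^2;X\subset F\bigr]. \tag{D5}$$

**Lemma D3.** *Put $Y=\sum_K|K|^4\sum_{i\in K}W_i$. For bounded labels, not necessarily centered, $\mathbb E[\mathbf 1_{\mathcal G}(\|w\|^2+Y)]\le Cn$.*

*Proof. Variables of bounded cost —* Add a fresh equation $(X,y)$. If $X\subset F$, its cost is at most $N^2L$, and its residual in the enlarged fit is $(y-X^Tw)/(1+\operatorname{cost}(X)^2)$. By exchangeability, the mean squared residual of the added equation is at most $\kappa^2$.

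Equation (D5) gives $\mathbb E[\mathbf 1_{\mathcal G}\|w_F\|^2]\le Cn$. Degrees outside $U$ are at most $D$, so $\mathbb E[\mathbf 1_{\mathcal G}\sum_iW_i]\le Cn$ as well. Put $x=\mathbb E[\mathbf 1_{\mathcal G}\|w\|^2]/n$. Then (D4) and Cauchy–Schwarz give
$$x\le C+C\bigl(\mathbb E[\mathbf 1_{\mathcal G}Y]/n\bigr)^{1/2}. \tag{D6}$$

*Comparison with the cavity fit —* For a pattern, let $w'$ be the solution of the cavity system, extended by zero on $V$. Since $w$ minimizes the full loss and $w'$ minimizes the cavity loss,
$$\|A^T(w-w')\|^2=\|y-A^Tw'\|^2-\|y-A^Tw\|^2\le\sum_{j\in J}\|y_j-X_j^Tw'\|^2.$$
For $b\in F$, we have $\|w_b-w_b'\|\le NL\|A^T(w-w')\|$.

Put $g_b=\|w'_b\|^2$ if the cavity system satisfies $\mathcal G$, and put $g\equiv n$ otherwise. In both cases,
$$W_i\le C\sum_{j\in J}\sum_t(1+g_{a_{jt}})\qquad(i\in J).$$

Now $Y$ is at most the sum of $\sum_{i\ni a}W_i$ over all 5-tuples of variables in a common cluster, where $a$ is the first entry of the tuple. On $\mathcal G$, each tuple marks an open pattern. Lemma D2 and (D2) give
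$$\mathbb E[\mathbf 1_{\mathcal G}Y]\le Cn(1+x'),$$
where $x'$ is the supremum of $x$ over cavity ensembles with $|J|\le\sqrt n$.

*Iteration —* Together with (D6), this reads $x\le C\sqrt{1+x'}$. Iterate $\lceil\log n\rceil$ times. Every ensemble encountered is a reduced ensemble, and at the last step $x\le Cn^3$. Hence $x$ and $x'$ are bounded. ∎

*Proof of Proposition B6 for $c>c_N$.* Lemma D3 gives $\|w\|^2+Y=O_{\mathbb P}(n)$. Put $v=w-w_\eta=S_\eta w$. Then
$$v\perp\ker A^T,\qquad \|v\|^2\le\langle v,w\rangle,\qquad \|A^Tv\|^2\le\eta\|w\|^2.$$
On $\mathcal G$, equations (D3) and (D4) with Cauchy–Schwarz yield
$$\|v\|^2\le\|v_F\|\,\|w\|+C\bigl(\eta\|w\|^2+\|v_F\|^2\bigr)^{1/2}Y^{1/2}.$$
It therefore suffices to show that $\|v_F\|^2/n$ is small.

*Removing the ridge on $F$ —* In the system with one added equation, let $r$ and $r_\eta$ be the residual vectors of the two fits. Let $h_i$ and $h_{\eta,i}\le h_i$ be their leverages, the diagonal entries of $A^T(AA^T)^+A$ and $A^T(AA^T+\eta)^{-1}A$ for that system.

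Suppose the added equation $i$ has $X\subset F$. Then $1-h_i\ge(1+N^4L^2)^{-1}$, and the leave-one-out formula gives
$$X^Tv=\frac{r_{\eta,i}}{1-h_{\eta,i}}-\frac{r_i}{1-h_i}.$$
By (D5) and exchangeability,
$$\mathbb E[\mathbf 1_{\mathcal G}\|v_F\|^2]\le C\,\mathbb E\Bigl[\|r-r_\eta\|^2+\sum_i\|r_i\|^2(h_i-h_{\eta,i})^2\Bigr].$$
The bracket is always at most $Cn$, so it is enough to bound it in probability. The rest of this step refers to the enlarged system.

The first term is at most $\eta\|w\|^2$. The same bound at another small ridge, together with Lemma B3, shows that $r$ is within $\varepsilon\sqrt n$ of a vector $\tilde r$, except with arbitrarily small limiting probability. Here $\tilde r$ is a fixed polynomial in $A^TA$ applied to $y$, so $\sum_i\|\tilde r_i\|^4=O_{\mathbb P}(n)$.

By Lemma B1, $\sum_i(h_i-h_{\eta,i})\le\omega(\eta)(m+1)$. The second term is thus at most $2\varepsilon^2n+\sqrt{\omega(\eta)}\,O_{\mathbb P}(n)$. Let $\eta\downarrow0$ and then $\varepsilon\downarrow0$.

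*The smallest singular value —* Let $X\subset F$ be fresh, and define
$$g_j=X^T[(AA^T)^+]^jX,\qquad \hat g_j=X^T[(AA^T+XX^T)^+]^jX.$$
Expanding the Sherman–Morrison formula in the spectral parameter gives
$$(1-\hat g_1)g_j=\hat g_j+\sum_{l=2}^j\hat g_l\,g_{j+1-l}.$$
Here $1-\hat g_1$ is bounded below. By log-convexity of moments, $\hat g_l\hat g_{j+1-l}\le\hat g_1\hat g_j\le\hat g_j$. Induction gives $g_j\le C_j\hat g_j$.

Summing the quantities $\hat g_j$ over all columns of the enlarged matrix gives its value of $\tau_{j-1}$. Adding a column that lies in the range cannot increase $\tau_{j-1}$. By exchangeability, for every $T$,
$$\mathbb E[g_j;\,X\subset F,\ \tau_{j-1}\le T]\le C_jT/n.$$
By (D5), the sum $\sum_{b\in F}([(AA^T)^+]^j)_{bb}$ is therefore $O_{\mathbb P}(T)$ on $\mathcal G\cap\{\tau_{j-1}\le T\}$.

Apply (D3) to each eigenvector with eigenvalue $x>0$, multiply by $x^{-j}$, and sum. On the same event this gives $\tau_j\le(1+\max_K|K|)^2\,O_{\mathbb P}(T)$. By (D2), $\max_K|K|=O_{\mathbb P}(n^{1/p})$. Starting from $\tau_0\le n$, we obtain $\tau_j=O_{\mathbb P}(n^{1+2j/p})$. Since $\|A^+\|_{\rm op}^{2j}\le\tau_j$, it suffices to take $j$ and $p$ large. ∎

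## E. Ridgeless limit and physical readout

*Proof of Theorem A1.* By Lemma B3,
$$\frac{\|w_\eta\|^2}n=\sigma^2\int\frac{x\,d\nu(x)}{(x+\eta)^2}+o_{\mathbb P}(1).$$
The integral increases to $f_N(c)$ as $\eta\downarrow0$, and $\|w_\eta\|\le\|w\|$. For $c\ne c_N$, Proposition B6 applied to independent sign labels shows that $f_N(c)<\infty$. For general centered labels, it then gives the limit of $\|w\|^2/n$ and the bound on $\|A^+\|_{\rm op}$.

At $c_N$, the divergence follows from $f_N(c_N)=\infty$. This is proved in the first step of Appendix F, without using the present theorem.

For the Frobenius norm, take labels independent of $A$ and uniform on a unit sphere of dimension $n^{10}$. Their Gram matrix is $I+o_{\mathbb P}(1)$ in operator norm, so $\|w\|^2=(1+o_{\mathbb P}(1))\|A^+\|_F^2$. ∎

*Proof of Theorem A3. The record law —* For a Haar unit vector $\psi$, Wick's formula gives
$$\mathbb E\prod_{t=1}^k|\langle v_t,\psi\rangle|^2=\frac{\operatorname{per}G}{d(d+1)\cdots(d+k-1)},$$
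where $G$ is the Gram matrix of the $v_t$. Marcus's inequality [15] states that $\operatorname{per}G\ge G_{11}\operatorname{per}G'$ for positive semidefinite $G$, where $G'$ omits the first row and column. With Cauchy–Schwarz for the upper bound, it gives
$$\prod_t G_{tt}\le\operatorname{per}G\le k!\prod_t G_{tt}.$$
Decomposing the effects into rank-one terms, we obtain
$$\frac1{N!}\le\frac{Q(a_1,\dots,a_N)}{\prod_t\pi_{a_t}}\le N!,\qquad\pi_a=\frac{\operatorname{Tr}\mu_a}d.$$
Thus (A1) holds, uniformly in $d$.

The same inequality with $k=N+1$ gives $\mathbb E[\rho\mid a_1,\dots,a_N]\succeq I/(N+d)$. The posterior mean is therefore $(I+N\rho')/(N+d)$ for some state $\rho'$.

Take the unit vector $y=\sqrt{d/(d-1)}\,(\rho-I/d)$ as the label. Its posterior mean has norm at most $N/(N+d)$. Since $\phi=\min_v\mathbb E\|y-X^Tv\|^2$, the bound on $1-\phi$ follows.

*The two errors —* The physical weights are $N\sqrt{(d-1)/d}\,\langle\mathcal O,w_a\rangle$. Define the nonnegative quadratic forms
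$$\mathcal Q(v)=\mathbb E\langle v_{a_1},v_{a_2}\rangle=\mathbb E_\rho\Bigl\|\sum_a\operatorname{Tr}(\mu_a\rho)v_a\Bigr\|^2,\qquad\mathcal V(v)=\sum_a\pi_a\|v_a\|^2-\mathcal Q(v).$$
Both are at most $(1+o(1))\|v\|^2/n$. Averaging over the target gives
$$V_N=N\alpha\,\mathcal V(w),\qquad d(d+1)\mathcal E_N=\mathbb E_\rho\Bigl\|N\sum_a\operatorname{Tr}(\mu_a\rho)w_a-y\Bigr\|^2\le\bigl(1+N\sqrt{\mathcal Q(w)}\bigr)^2.$$

*Centering the labels —* Let $w^*$ attain the minimum that defines $\phi$, and put $\xi=y-X^Tw^*$. The normal equations say that $\mathbb E[\xi\mid a_1]=0$. Moreover,
$$1-\phi=\mathbb E\|X^Tw^*\|^2\ge N\sum_a\pi_a\|w^*_a\|^2.$$
The normal equations also read $w_a^*=\mathbb E[y-(N-1)w^*_{a_2}\mid a_1=a]$. By (A1) and the last display, the entries of $w^*$ are uniformly bounded.

Thus $\xi$ is a bounded centered label with $\sigma^2=\phi$, and
$$w=(I-P)w^*+w^\xi,\qquad w^\xi=(A^T)^+\xi.$$

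Let $c\ne c_N$. By Proposition B6 and item 1 of Lemma B3, $w^\xi/\sqrt n$ is approximated in probability by vectors $\tilde w/\sqrt n$ of the form in item 2 of that lemma. For these vectors,
$$\mathbb E\mathcal Q(\tilde w)\to0,\qquad \mathbb E\langle w^*,\tilde w\rangle^2/n^2\to0.$$
Hence $\mathcal Q(w^\xi)$ and $\langle(I-P)w^*,w^\xi\rangle/n=\langle w^*,w^\xi\rangle/n$ tend to zero in probability. Theorem A1 now gives
$$\mathcal V(w)=\phi f_N(c)+\mathcal V((I-P)w^*)+o_{\mathbb P}(1),\qquad\mathcal Q(w)=\mathcal Q((I-P)w^*)+o_{\mathbb P}(1).$$
Both terms involving $w^*$ are at most $(1-\phi)/N+o(1)$, which proves the claims for $c\ne c_N$.

*The critical ratio —* At $c_N$, Theorem A1 gives $\|w\|^2/n\to\infty$, because $\phi$ is bounded below. Let $\bar w$ be the average entry of $w$. By (A1),
$$\mathcal V(w)=\tfrac12\mathbb E\|w_{a_1}-w_{a_2}\|^2\ge\frac1{\kappa n}\sum_a\|w_a-\bar w\|^2.$$
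Also $\|\sum_a\deg(a)w_a\|=\|\sum_i(A^Tw)_i\|\le m$, while $\sum_a\deg(a)=Nm$ and $\sum_a\deg(a)^2=O_{\mathbb P}(n)$. It follows that $\|\bar w\|^2$, and hence $\|w\|^2/n$, is at most $O_{\mathbb P}(1)(1+\mathcal V(w))$. Therefore $\mathcal V(w)\to\infty$ in probability. ∎

## F. Order of the divergence

*Proof of Theorem A2.* Multiply (B1) by $s_\eta$ and apply the Mecke formula. This gives
$$\mathbb Es_\eta=1-c+c\,\mathbb E\frac\eta{\eta+s_\eta^{(1)}+\dots+s_\eta^{(N)}},$$
where superscripts denote independent copies. Put $\zeta=s$ for $c\le c_N$, and $\zeta=\lim_{\eta\downarrow0}s_\eta/\eta$ for $c>c_N$. Letting $\eta\downarrow0$ and using Lemma B5 yields
$$f_N(c)=c\,\mathbb E\frac1{\zeta^{(1)}+\dots+\zeta^{(N)}}\quad(c\le c_N),\qquad\delta=c\,\mathbb E\frac1{1+\zeta^{(1)}+\dots+\zeta^{(N)}}\quad(c>c_N). \tag{F1}$$
With $\Sigma_i=\sum_t\zeta^{(it)}$, the recursion (B1) becomes
$$\frac1\zeta=1+\sum_i\frac1{\Sigma_i}\quad(c\le c_N),\qquad\frac1\zeta=\sum_i\frac1{1+\Sigma_i}\quad(c>c_N). \tag{F2}$$

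Put $q_*=q(c_N)$. Fix $x\in(0,q_*/2)$ that is not a fixed point of $\chi$ at $c_N$. Let $\ell=\ell(c)$ be an $x$-quantile of $\zeta$.

*Lower bound on the left —* Let $c\le c_N<c'$. Adding equations decreases $P$, so the corresponding variables can be coupled with $s\ge s'$. By Lemma B5, $\mathbb E(s-s')\le c'-c$ and $\mathbb P(s'=0)\ge q_*$. Apply Markov's inequality and let $c'\downarrow c_N$ to obtain
$$\mathbb P\bigl(s\le2(c_N-c)/q_*\bigr)\ge q_*/2.$$
By (F1), this gives $f_N(c_N)=\infty$. For $c<c_N$, it gives $0<\ell\le C(c_N-c)$ and
$$f_N(c)\ge \frac{cx^N}{N\ell}\ge\frac\gamma{c_N-c}.$$

*Lower bound on the right —* For $c>c_N$, we have $\mathbb E[\zeta;s=0]\le f_N(c)<\infty$, so $\mathbb P(\zeta<\infty)=q$. Equation (F1) gives $\delta\ge cx^N/(1+N\ell)$. Near $c_N$, therefore, $\ell\ge\gamma/(c-c_N)$ and $f_N(c)\ge(q-x)\ell$.

*A single scale —* Let $c\to c_N$ from either side, and take any limit point of the law of $\zeta/\ell$ on $[0,\infty]$. We have $\ell\to0$ on the left and $\ell\to\infty$ on the right. By (F2), the limit satisfies the equation of Lemma B4 with $u=0$ and $c=c_N$.

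Its parameters obey $x_0\le x\le x_1$. They are thus distinct fixed points with $\Psi(x_0)=\Psi(x_1)$. Lemma B5 forces $x_0=0$ and $x_1=q_*$. By compactness, for every $\varepsilon>0$ there is an $H$ such that, for all $c\ne c_N$ close to $c_N$,
$$\mathbb P(\zeta<\ell/H)\le\varepsilon,\qquad\mathbb P(\zeta\le H\ell)\ge q_*-\varepsilon. \tag{F3}$$

*Two contractions —* Each summand in (F2) is at most $\min(1/\zeta^{(i1)},1/\zeta^{(i2)})$. By (F3), its mean is at most $H/\ell+\varepsilon\,\mathbb E\zeta^{-1}$. The mean $\mathbb E\zeta^{-1}$ is finite, by Lemmas B2 and C1 on the left and by (F2) on the right. For small $\varepsilon$, we conclude that
$$\mathbb E\zeta^{-1}\le C/\ell. \tag{F4}$$

Let $\mathcal B$ be the event that no child equation of the root has $\zeta\le H\ell$ at all its children. By (F3) and item 3 of Lemma B5, we may assume that $\lambda(N-1)\mathbb P(\mathcal B)\le4/5$.

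Suppose that a bounded nonnegative function $T$ of the tree satisfies
$$T\le T_0+\mathbf 1_{\mathcal B}\sum_i\Bigl(T_1+\sum_tT^{(it)}\Bigr)$$
with constants $T_0,T_1\ge0$. The Mecke formula gives $\mathbb ET\le T_0+\frac45(T_1+\mathbb ET)$. Hence
$$\mathbb ET\le5(T_0+T_1). \tag{F5}$$

*Upper bound on the right —* Take $T=\partial_\eta s_\eta=\int x(x+\eta)^{-2}d\nu_o$. Outside $\mathcal B$, we have $T\le\zeta\le1+NH\ell$. Differentiating (B1) and using $s_\eta\le\eta+\Sigma_i$ gives $T\le\sum_i(1+\sum_tT^{(it)})$.

Apply (F5) and let $\eta\downarrow0$ to obtain $f_N(c)\le C\ell$. By (F1) and (F4), $\delta\le C/\ell$. Therefore $f_N(c)\le C/\delta$.

*Upper bound on the left —* Let $\tilde s\le s$ be the minimal solution of the first recursion in (F2) on the same tree. It is the increasing limit of the solutions with value zero at depth $k$. Its probability of vanishing is $\lim_k\chi^{\circ k}(1)=q$. Lemma B4 gives
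$$\mathbb E(s-\tilde s)=\Psi(0)-\Psi(q)=|\delta|.$$

Take $T=s-\tilde s$. Outside $\mathcal B$, we have $T\le s\le NH\ell$. The recursion is 1-Lipschitz in each child, since its partial derivatives are $(s/\Sigma_i)^2\le1$. Thus $T\le\sum_{i,t}T^{(it)}$, and (F5) yields $|\delta|\le C\ell$. By (F1) and (F4), $f_N(c)\le C/\ell\le C/|\delta|$.

Since $|\delta|\sim q_*^N|c-c_N|$, both upper bounds follow.

*Continuity —* Let $c_j\to c\ne c_N$, and take $Q$ uniform. By Theorem A1, we can choose $n_j\to\infty$ and $m_j=\lfloor c_jn_j\rfloor$ so that $\|A^+\|_F^2/n_j-f_N(c_j)\to0$ in probability. Applying Theorem A1 along this sequence gives $f_N(c_j)\to f_N(c)$. ∎

## References

[1] G. Lo Monaco, S. Lorenzo, A. Ferraro, M. Paternostro, G. M. Palma, and L. Innocenti, *Triple descent in quantum linear regression*, arXiv:2611.00272.

[2] G. Lo Monaco et al., *Who can sample forever? Shot noise effects in quantum linear regression*, arXiv:2610.12015.

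[3] T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani, *Surprises in high-dimensional ridgeless least squares interpolation*, Ann. Statist. **50**, 949 (2022).

[4] O. Dubois and J. Mandler, *The 3-XORSAT threshold*, Proc. 43rd FOCS (2002).

[5] B. Pittel and G. B. Sorkin, *The satisfiability threshold for k-XORSAT*, Combin. Probab. Comput. **25**, 236 (2016).

[6] A. Coja-Oghlan, A. A. Ergür, P. Gao, S. Hetterich, and M. Rolvien, *The rank of sparse random matrices*, arXiv:1906.05757.

[7] C. Bordenave and M. Lelarge, *Resolvent of large random graphs*, Random Struct. Algorithms **37**, 332 (2010).

[8] C. Bordenave, M. Lelarge, and J. Salez, *The rank of diluted random graphs*, Ann. Probab. **39**, 1097 (2011).

[9] S. Coste and J. Salez, *Emergence of extended states at zero in the spectrum of sparse random graphs*, arXiv:1809.07587.

[10] K. H. Huang, H. Ye, S. Laha, and M. Austern, *The zero pattern of a design matrix drives multiple descent in over-parameterized regression*, arXiv:2607.24041.

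[11] I. Dumitriu and Y. Zhu, *Extreme singular values of inhomogeneous sparse random rectangular matrices*, arXiv:2209.12271.

[12] H. Huang, M. Rudelson, and K. Tikhomirov, *Well-invertible column subsets of sparse matrices are rare*, arXiv:2607.05384.

[13] W. Lück, *Approximating $L^2$-invariants by their finite-dimensional analogues*, Geom. Funct. Anal. **4**, 455 (1994).

[14] M. Molloy, *Cores in random hypergraphs and Boolean formulas*, Random Struct. Algorithms **27**, 124 (2005).

[15] M. Marcus, *The Hadamard theorem for permanents*, Proc. Amer. Math. Soc. **15**, 967 (1964).
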